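# Error Inference for Kernel Regression Without Moments: Minimax Rates up to Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the distribution of the error of a kernel regression estimate, given the design, can be inferred up to translation when the noise is subject to no tail condition. The design density is locally bounded above and below. The regression function (in units of the noise spread) and the noise law (in log likelihood ratio) satisfy Hölder conditions of order $\alpha\le1$. For small bandwidth $b$ in dimension $d$, and all sample sizes above an explicit threshold, the order of the minimax risk in Kolmogorov distance depends on $b$ and not on the sample size. It is $b^{\alpha d/(2\alpha+2d)}$ for the box kernel, and $(b^\alpha\sqrt{\log(1/b)})^{d/(2\alpha+d)}$ for every other bounded, nonnegative, continuously differentiable kernel on the unit ball that is positive at the origin. Both rates are attained by the convolution procedure of Rutherford and Yakowitz, with a suitable resampling bandwidth.

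*Key words and phrases:* Error inference, local bootstrap, heavy tails, concentration function, minimax rate.

## 1. Introduction

Suppose that $(X(i),Y(i))$, $1\le i\le n$, are independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$, that

$$Y=m(X)+Z,$$

and that $m_n(x)$ is the kernel estimate of $m(x)$ with bandwidth $b$.

Rutherford and Yakowitz (1991) proposed to infer the law of $m_n(x)$, given the design, by estimating the law of each response and convolving the results. Their analysis assumes bounded third moments and compares both the true law and the estimate with the normal. Yet a convolution would seem most useful where no normal approximation is available. This suggests our question. *Does the convolution procedure need the central limit theorem, and if it does not, can any other procedure do better?*

Without moments there is no canonical center, since a constant may be moved from $Z$ to $m$. We therefore compare distribution functions by

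$$\rho(F,H)=\sup_t|F(t)-H(t)|,\qquad \Delta(F,H)=\inf_\mu\sup_t|F(t)-H(t+\mu)|.$$

The same symbols will be applied to random variables. The pseudometric $\Delta$ ignores the bias of $m_n(x)$, but retains the scale and shape of its error. In particular, it controls the largest probability that an interval of any given length can hold.

We answer the question over a Hölder class of order $\alpha$, defined in Section 4.1, in which the noise law at $x$ is arbitrary. Put

$$q(b)=\begin{cases}b^{\alpha d/(2\alpha+2d)}&\text{for the box kernel},\\[2pt] \big(b^\alpha\sqrt{\log(1/b)}\big)^{d/(2\alpha+d)}&\text{for the other kernels of Section 4.1}.\end{cases}\tag{1.1}$$

If $b$ is small and $nb^d\ge q(b)^{-2}$, the minimax risk under $\Delta$ has exact order $q(b)$, and the convolution procedure attains it. Thus, beyond this threshold, further observations do not improve the order of the worst-case risk. Moreover the kernel, which among nonnegative kernels ordinarily affects only constants, here changes the exponent.

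Two lines of earlier work bear on these results.

### 1.1 *Resampling in regression*

The convolution procedure is a form of what is now called the local bootstrap. Shi (1991) proved convergence of the resampled law of a single response. Paparoditis and Politis (2000) established validity for kernel estimators from dependent data, and Härdle and Bowman (1988) studied resampling of residuals. The last two papers, like that of Rutherford and Yakowitz, work where the estimator is asymptotically normal. We know of no earlier minimax result for the error law in the absence of tail conditions.

### 1.2 *Sums of arbitrary random variables*

The bootstrap of an i.i.d. mean can fail when the variance is infinite (Athreya (1987)). Drawing only $N=o(M)$ of the $M$ observations repairs it in domains of attraction (Arcones and Giné (1989)); for what may happen outside them, see del Barrio *et al.* (2013). Drawing without replacement is valid very generally (Politis and Romano (1994)), and admits distribution-free bounds (Romano and Shaikh (2012)).

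The general way to transfer such results to drawing with replacement is to rule out ties by requiring $N^2/M\to0$; see Bickel *et al.* (1997). That is not open to us. Our responses have different laws, and the number of ties is unbounded. Lemma 4.2 instead treats ties as a sparse disturbance of a sum, in the spirit of the noise stability theorem of Peres (2004).

Lemma 4.3 uses Kolmogorov's device of splitting a law into a bounded part and a rare part; see Arak and Zaitsev (1988). Zaitsev (2023) applies that device to a change in the number of summands. Our concern is a change in their laws.

## 2. The procedure for inferring the error distribution

Given a kernel $k$, let

$$m_n(x)=\sum_iB(i)Y(i),\qquad B(i)=\frac{k((x-X(i))/b)}{\sum_jk((x-X(j))/b)},$$

with all $B(i)=0$ if the denominator vanishes. The target $F_n$ is the conditional law of $m_n(x)-m(x)$ given $X(1),\dots,X(n)$.

Choose a resampling bandwidth $c>0$, a smoothing parameter $a\ge0$ and a density $k_A$. Given the data, draw independent indices $J_i$ with

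$$P(J_i=j)=P_{ij}=\frac{k((X(i)-X(j))/c)}{\sum_lk((X(i)-X(l))/c)},$$

and further independent variables $\xi_i$ with density $k_A$. The estimate $H_n$ is the law, given the data, of

$$m_n^*(x)=\sum_iB(i)\{Y(J_i)+a\xi_i\}.$$

For $a>0$ this is the convolution (2.6) of Rutherford and Yakowitz (1991). We also allow $a=0$. No centering of $H_n$ is needed, since $\Delta$ would disregard it.

## 3. Two illustrations

This section is informal, and the proofs do not depend on it.

### 3.1 *Homoscedastic data*

Let $Z$ be standard Cauchy and independent of $X$. Whenever the weights sum to one, $F_n$ is a translate of the standard Cauchy law. No normal approximation converges, however its variance is estimated. Theorem 4.2 shows that $E\Delta(H_n,F_n)\to0$ provided $m$ is Hölder, $a$, $c$ and $b/c$ tend to zero, and $nb^d\to\infty$. The same holds for every other nondegenerate noise law.

### 3.2 *Heteroscedastic data*

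Let $Y$ be binary, with $\kappa$ successes expected in the window of radius $b$. However large $n$ is, the success probability may be small enough that $\kappa$ is moderate. This is why $n$ is absent from (1.1).

Multiply the success probability by $1+\varepsilon$. The law of $m_n(x)$ moves by about $\varepsilon\sqrt\kappa$ standard deviations. A translation would undo most of this movement, unless atoms hold the law in place.

For any kernel there is an atom at zero, of mass about $e^{-\kappa}$. It matters until $\kappa$ is of order $\log(1/\varepsilon)$, which gives a discrepancy $\varepsilon\sqrt{\log(1/\varepsilon)}$. For the box kernel the whole law lies on a lattice. This matters until $\kappa$ is of order $1/\varepsilon$, which gives a discrepancy $\sqrt\varepsilon$. Lemma 4.3 shows that no noise law behaves worse.

Table 1. The case $d=\alpha=1$.

| Kernel | Resampling bandwidth | Minimax rate | Rate at $b=n^{-1/3}$ |
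|---|---|---|---|
| Box | $b^{1/2}$ | $b^{1/4}$ | $n^{-1/12}$ |
| Epanechnikov, biweight | $(b/\log(1/b))^{1/3}$ | $b^{1/3}(\log(1/b))^{1/6}$ | $n^{-1/9}(\log n)^{1/6}$ |

## 4. Minimax accuracy of the error distribution estimate

### 4.1 *Basic assumptions*

Fix $x$, $0<\alpha\le1$ and $L\ge1$. Write $G_u$ for the law of $Z$ given $X=u$.

**About the data:**

**D.1** $X$ has a density $f$, with $0<f_-\le f(u)\le f_+<\infty$ for $|u-x|<1$.

**D.2** For $|u-x|<1$, as measures,
$$e^{-L|u-x|^\alpha}G_x\le G_u\le e^{L|u-x|^\alpha}G_x.$$

**D.3** There is $s\ge0$ such that $|m(u)-m(x)|\le Ls|u-x|^\alpha$ for $|u-x|<1$, and $P(|Z'-Z''|\ge s)\ge1/L$ for independent $Z',Z''$ with law $G_x$.

With $f$ fixed, let $\mathcal P$ be the class of models satisfying D.2 and D.3. The number $s$ may vary over the class.

**About the kernels:**

**K.1** $k$ is a bounded probability density which vanishes outside the open unit ball and is continuously differentiable inside it, with $k(0)>0$. It is the *box kernel* if it is constant on the ball.

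**K.2** $k_A$ is a probability density on $[-1,1]$.

**About the bandwidths:**

**B.1** $a=0$. For the box kernel $c=b^{d/(\alpha+d)}$, and otherwise $c=(b^d/\log(1/b))^{1/(2\alpha+d)}$. In both cases $(b/c)^{d/2}=q(b)$.

**B.2** $nb^d\ge q(b)^{-2}$.

**Reference to the illustrations:**

Every model with nondegenerate noise independent of $X$, and with $m$ Hölder of order $\alpha$, belongs to $\mathcal P$ for some $L$. Student noise may also have a varying scale, provided its logarithm is Hölder. Binary responses with Hölder log odds are included by taking $m=0$ and $s=0$. Condition D.2 does exclude normal noise of varying variance, for which the likelihood ratios are unbounded.

### 4.2 *Convergence analysis*

Below, $C$ denotes a positive constant which may change from line to line. Unless stated otherwise, constants depend only on $d,\alpha,L,k,f_-$ and $f_+$.

**THEOREM 4.1.** *Assume* D.1 *and* K.1. *There are constants $C$ and $b_0>0$ such that, whenever $b\le b_0$ and* B.1, B.2 *hold,*

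$$C^{-1}q(b)\le\inf_{\widetilde H}\sup_{\mathcal P}E\Delta(\widetilde H,F_n)\le\sup_{\mathcal P}E\Delta(H_n,F_n)\le Cq(b).$$

*The infimum is over all distribution functions computed from the $n$ pairs.*

The upper bound follows from one that holds for general bandwidths.

**THEOREM 4.2.** *Assume* D.1–D.3, K.1 *and* K.2. *For all $n$, all $0<b\le c\le1/2$ and all $a\ge0$,*

$$E\Delta(H_n,F_n)\le C\big\{(b/c)^{d/2}+\omega(c)+(nb^d)^{-1/2}+a/s\big\}.$$

*Here $\omega(c)=c^{\alpha/2}$ for the box kernel and $\omega(c)=c^\alpha\sqrt{\log(1/c)}$ otherwise. We take $0/0=0$.*

*Remark.* The choice B.1 requires knowledge of $\alpha$. We make no claim about data-driven bandwidths.

We use four lemmas, and the following standard facts. Let $Q(S;r)=\sup_tP(t\le S\le t+r)$. Put $\tau_r(y)=\min(y^2/r^2,1)$ for $r>0$, and $\tau_0(y)=1\{y\ne0\}$. If the $Z_i$ are independent and the $Z_i'$ are independent copies, the inequality of Esseen (1968) states that

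$$Q\Big(\sum Z_i;r\Big)\le C\Big(\sum E\tau_r(Z_i-Z_i')\Big)^{-1/2}.\tag{4.1}$$

The case $r=0$ follows by a limit. If $S,S'$ have characteristic functions $\Phi,\Phi'$, then for $T>0$,

$$\rho(S,S')\le C\int_{-T}^T\frac{|\Phi(t)-\Phi'(t)|}{|t|}\,dt+CQ(S;1/T),\qquad Q(S;1/T)\le\frac CT\int_{-T}^T|\Phi(t)|\,dt.\tag{4.2}$$

The constants in (4.1) and (4.2) are absolute; see Petrov ((1995), Chapters 1, 2 and 5). If $S$ is independent of $(R,R')$, conditioning gives

$$\rho(S+R,S+R')\le E\big[Q(S;|R-R'|)\,1\{R\ne R'\}\big].\tag{4.3}$$

Finally, let $h_\nu\ge0$ be finitely many functions of independent variables, and let $\theta_\nu\ge0$. Suppose that, for each variable, the $\theta_\nu$ of the functions involving it sum to at most one. Then (Finner (1992))

$$E\prod h_\nu^{\theta_\nu}\le\prod(Eh_\nu)^{\theta_\nu}.\tag{4.4}$$

The first two lemmas concern arbitrary independent real variables $\mathbf Y=(Y_1,\dots,Y_n)$ and arbitrary real weights $w_1,\dots,w_N$. The indices $J=(J_1,\dots,J_N)$ are independent of each other and of $\mathbf Y$, with $P(J_i=j)=P_{ij}$. Put

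$$\lambda=\max_j\sum_{i=1}^NP_{ij},\qquad S^*=\sum_iw_iY_{J_i}.$$

Thus $\lambda$ is the largest expected number of times that one observation is drawn. Let $\widehat H$ be the law of $S^*$ given $\mathbf Y$, and $H^\circ$ its unconditional law. Let $\overline H$ be the law of $\sum w_iY^{(i)}_{J_i}$, where the $\mathbf Y^{(i)}$ are fresh independent copies of $\mathbf Y$. In both proofs we may assume $\lambda\le1$.

**LEMMA 4.1.** *$E\rho(\widehat H,H^\circ)\le C\sqrt\lambda$, with $C$ absolute.*

PROOF. Given $(\mathbf Y,J)$, draw $\Theta$ uniformly from $[H^\circ(S^*-),H^\circ(S^*)]$. Then $\Theta$ is uniform on $(0,1)$, and almost surely $S^*$ is the $\Theta$-quantile of $H^\circ$. For an interval $I\subset[0,1]$ put $D(I)=P(\Theta\in I\mid\mathbf Y)-|I|$. It follows that
$$\rho(\widehat H,H^\circ)\le\sup_u|D((0,u])|.$$

Write $P(\Theta\in I\mid\mathbf Y)=\sum_\nu p_\nu g_\nu$, where $\nu$ ranges over the values of $J$ and $p_\nu=P(J=\nu)$. The function $g_\nu\in[0,1]$ involves only those $Y_j$ whose indices occur in $\nu$. The $p_\nu$ for which a given $j$ occurs sum to at most $\lambda$. As in Gavinsky *et al.* (2015), we apply (4.4) to obtain, for real $z$,

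$$E\exp\Big(\frac z\lambda\sum p_\nu g_\nu\Big)\le\prod(Ee^{zg_\nu})^{p_\nu/\lambda}\le\exp\{(e^z-1)|I|/\lambda\}.$$

Hence $Ee^{zD(I)/\lambda}\le e^{z^2|I|/\lambda}$ for $|z|\le1$.

Let $D_l$ be the maximum of $|D(I)|$ over the dyadic intervals of length $2^{-l}$. If $2^l\le1/\lambda$, take $z=\pm(\lambda2^l)^{1/2}$, sum over the intervals and signs, and use Jensen's inequality. This gives
$$ED_l\le(l+2)2^{-l/2}\sqrt\lambda.$$
Let $l_0$ be the largest such $l$. By binary expansion and monotonicity, $\sup_u|D((0,u])|\le\sum_{l\le l_0}D_l+2^{-l_0}$. Since $2^{-l_0}<2\lambda$, the lemma follows. ∎

**LEMMA 4.2.** *$\rho(H^\circ,\overline H)\le C\sqrt\lambda$, with $C$ absolute.*

PROOF. Let $n_j$ be the number of $i$ with $J_i=j$, and call $i$ *tied* if $n_{J_i}\ge2$. Define

$$S=\sum_{i\text{ not tied}}w_iY_{J_i},\qquad R=\sum_{i\text{ tied}}w_iY_{J_i},\qquad R'=\sum_{i\text{ tied}}w_iY^{(i)}_{J_i}.$$

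Then $S+R$ has law $H^\circ$ and $S+R'$ has law $\overline H$. Given $J$, the sum $S$ has independent terms and is independent of $(R,R')$. Let $Q_J$ be its conditional concentration function, and put $\Gamma=|R-R'|$. By (4.3),

$$\rho(H^\circ,\overline H)\le E[Q_J(\Gamma)1\{\Gamma>0\}].\tag{4.5}$$

Put $v_{ij}(r)=E\tau_r(w_i(Y_j-Y_j^{(i)}))$, and

$$V_J(r)=\sum_iv_{iJ_i}(r),\qquad U_J(r)=\sum_i\sum_{i'\ne i}1\{J_i=J_{i'}\}v_{iJ_i}(r),\qquad V(r)=EV_J(r).$$

The definition of $\lambda$ gives $EU_J(r)\le\lambda V(r)$. The untied terms of $V_J$ sum to at least $V_J-U_J$, so (4.1) gives

$$Q_J(r)\le C\,(V_J(r)-U_J(r))_+^{-1/2}.\tag{4.6}$$

Given $J$, each term $w_i(Y_{J_i}-Y^{(i)}_{J_i})$ of $R-R'$ is symmetric, and the groups of terms with different values of $J_i$ are independent. Replace by zero every term exceeding $r$ in modulus. The resulting terms have mean zero. The union bound, Chebyshev's inequality, and the Cauchy–Schwarz inequality within each group yield

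$$P(\Gamma>r\mid J)\le\sum_{i\text{ tied}}n_{J_i}v_{iJ_i}(r)\le2U_J(r).\tag{4.7}$$

This extends to $r=0$ by a limit.

The function $V$ is continuous and nonincreasing on $[0,\infty)$ and tends to zero. For $l\ge0$ let $r_l=\min\{r\ge0:V(r)\le4^l\}$. Suppose $r_l>0$, so that $V(r_l)=4^l$. By (4.6),

$$Q_J(r_l)\le C2^{-l}+1\{V_J(r_l)<4^l/2\}+1\{U_J(r_l)>4^l/4\}.$$

The last event has probability at most $4\lambda$.

For the middle event, delete any two terms $i,i'$ from $V_J(r_l)$. What remains is independent of $(J_i,J_{i'})$, with mean at least $4^l-2$ and variance at most $4^l$. It falls below $4^l/2$ with probability at most $16\cdot4^{-l}$, as does $V_J(r_l)$ itself. Applying this to each summand of $U_J$ gives

$$E\big[U_J(r_{l+1})1\{V_J(r_l)<4^l/2\}\big]\le16\cdot4^{-l}\lambda4^{l+1}=64\lambda.$$

Together with (4.7), these estimates show that, when $r_l>0$,

$$E[Q_J(r_l)1\{\Gamma>r_{l+1}\}]\le C\lambda2^l,\qquad EQ_J(r_l)\le C(2^{-l}+\lambda).$$

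Choose $l_1$ with $\lambda^{-1/2}\le2^{l_1}<2\lambda^{-1/2}$. Split (4.5) over the ranges $\Gamma>r_0$, then $r_{l+1}<\Gamma\le r_l$ for $0\le l<l_1$, and finally $0<\Gamma\le r_{l_1}$. Ranges with upper endpoint zero are empty. The total is at most

$$2\lambda+C\lambda2^{l_1}+C(2^{-l_1}+\lambda)\le C\sqrt\lambda.\qquad∎$$

The next lemma separates the two kinds of kernel. For given weights, let $[G_i]$ denote the law of $\sum_{i\le N}w_iZ_i$ when the $Z_i$ are independent with laws $G_i$. Write $[G]$ when all these laws equal $G$.

**LEMMA 4.3.** *Let $G$ be any law, let $0<\varepsilon\le1/2$, and let $w_1,\dots,w_N$ be i.i.d. in $[0,1]$. Let $G_1,\dots,G_N$ be random laws, possibly depending on the weights, with $e^{-\varepsilon}G\le G_i\le e^\varepsilon G$.*

(i) *If all $w_i=1$, then $\Delta([G_i],[G])\le C\sqrt\varepsilon$, with $C$ absolute.*

(ii) *If, for some $0<\eta\le1$ and all real $z$,*
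$$E(1-\cos w_1z)\ge\eta\min(z^2,1),\tag{4.8}$$
*then $E\Delta([G_i],[G])\le C\varepsilon\sqrt{\log(1/\varepsilon)}$, with $C$ depending only on $\eta$.*

PROOF. In case (i), set $\eta=1$ and regard the $G_i$ as fixed. In both cases $E(1-\cos w_1z)\ge\eta z^2/4$ for $|z|\le2$. Put $\eta_1=\eta/(32e^2)$. Let $\kappa=1/\varepsilon$ in case (i), and $\kappa=(2/\eta_1)\log(1/\varepsilon)$ in case (ii). Then $\kappa\ge1$, and we must prove the bound $C\varepsilon\sqrt\kappa$.

The Kullback–Leibler divergence of $G_i$ from $G$ is at most $C\varepsilon^2$. Pinsker's inequality for the product laws therefore settles the case $N<4\kappa$. Assume from now on that $p=\kappa/N\le1/4$. After a common translation, $G$ has median zero.

*The rare part.* Choose $r\ge0$ and write $G=G^{\rm in}+G^{\rm out}$, where $G^{\rm in}$ is carried by $[-r,r]$, and $G^{\rm out}$ has mass $p$ and is carried by $\{|y|\ge r\}$. With $g_i=dG_i/dG$, define probability laws

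$$G_i'=G^{\rm out}+\beta_ig_iG^{\rm in},\qquad\beta_i=(1-p)\Big/\int g_i\,dG^{\rm in}.$$

Then $e^{-\varepsilon}\le\beta_i\le e^\varepsilon$. Also $|\beta_i-1|\le C\varepsilon p$, because $1-p-\int g_i\,dG^{\rm in}=\int(g_i-1)\,dG^{\rm out}$. The chi-square divergence of $G_i'$ from $G_i$, which bounds the Kullback–Leibler divergence, is at most

$$\int(g_i^{-1}-1)^2g_i\,dG^{\rm out}+(\beta_i-1)^2\le C\varepsilon^2p.$$

Pinsker's inequality gives $\rho([G_i],[G_i'])\le C\varepsilon\sqrt\kappa$. It remains to compare $[G_i']$ with $[G]$.

*The bounded part.* The signed measure $\nu_i=G_i'-G$ has total mass zero, and $|\nu_i|\le4\varepsilon G^{\rm in}$. Put $v=\int y^2dG^{\rm in}$ and $\sigma^2=Nv$. If $v=0$, then $\nu_i=0$ and we are done. Otherwise $r>0$.

Let $\delta_i=\int y\,d\nu_i$, so that $|\delta_i|\le4\varepsilon\sqrt v$. Write $\varphi,\varphi_i$ for the characteristic functions of $G,G_i'$, and $\iota=\sqrt{-1}$. Then

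$$\varphi_i(z)-e^{\iota z\delta_i}\varphi(z)=\int(e^{\iota zy}-1-\iota zy)\,d\nu_i-(e^{\iota z\delta_i}-1-\iota z\delta_i)+(e^{\iota z\delta_i}-1)(1-\varphi(z)).$$

Since $|1-\varphi(z)|\le|z|\sqrt v+2p$, the modulus of this difference is at most $C\varepsilon(vz^2+p\sqrt v\,|z|)$.

Because $G_i'\ge G/e$, both $|\varphi(z)|$ and $|\varphi_i(z)|$ are at most

$$\chi(z)=1-\frac1{2e^2}\iint\{1-\cos z(y-y')\}\,dG(y)\,dG(y'),$$

and $\chi\ge1/2$. Put $\Pi(t)=\prod_i\chi(tw_i)$. Let $\Phi$ be the characteristic function of $[G]$, and $\Phi'$ that of $[G_i']$ translated by $-\sum w_i\delta_i$. Telescoping the products, and using $Np\sqrt v\le\sqrt\kappa\,\sigma$, we get

$$|\Phi(t)|\le\Pi(t),\qquad|\Phi(t)-\Phi'(t)|\le C\varepsilon(\sigma^2t^2+\sqrt\kappa\,\sigma|t|)\,\Pi(t).\tag{4.9}$$

The function $\Pi$ does not involve the $G_i$, and $E\Pi(t)=(E\chi(tw_1))^N$.

For each $y$, the set $\{y':yy'\le0\}$ has $G$-mass at least $1/2$ and $G^{\rm in}$-mass at least $1/4$. On this set $|y-y'|\ge|y|$. Consequently

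$$\iint(y-y')^2dG^{\rm in}dG^{\rm in}\ge\frac v4,\qquad N\iint\tau_r(y-y')\,dG\,dG\ge\frac12\Big(\frac{\sigma^2}{r^2}+\kappa\Big).\tag{4.10}$$

The first inequality gives $E\Pi(t)\le e^{-\eta_1\sigma^2t^2}$ for $|t|\le1/r$. Hence, by (4.9),

$$E\int_{|t|\le1/r}\frac{|\Phi(t)-\Phi'(t)|}{|t|}\,dt\le C\varepsilon\sqrt\kappa.\tag{4.11}$$

In case (i), use (4.2) with $T=1/r$. By (4.1) and (4.10), the concentration term is at most $C\kappa^{-1/2}=C\varepsilon\sqrt\kappa$. This proves (i).

In case (ii), (4.8) and (4.10) give, for $|t|\ge1/r$,

$$E\Pi(t)\le e^{-\eta_1(\kappa+\sigma^2/r^2)}=\varepsilon^2e^{-\eta_1\sigma^2/r^2}.$$

Use (4.2) with $T=1/(\varepsilon r)$. The range $1/r<|t|\le T$ adds to (4.11) at most

$$C\varepsilon(\sigma^2T^2+\sqrt\kappa\,\sigma T)\,\varepsilon^2e^{-\eta_1\sigma^2/r^2}\le C\varepsilon\sqrt\kappa.$$

The expected concentration term is at most $CT^{-1}(1/r+T\varepsilon^2)\le C\varepsilon$. This proves (ii). ∎

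The last lemma makes the discussion of Section 3.2 precise.

**LEMMA 4.4.** *Fix $w_1,\dots,w_N\in[0,1]$ with sum $W$. Let $S_z=\sum w_i\zeta_i$, where the $\zeta_i$ are independent Bernoulli variables of mean $z$. Suppose that $\kappa\ge1$, $0<p\le1/4$, $0<\kappa\varepsilon\le1/8$, $Np\le2\kappa$ and $Wp\ge\eta\kappa>0$. Then*

$$\Delta(S_p,S_{p(1+\varepsilon)})\ge\min\{\eta\varepsilon\sqrt\kappa/16,\ e^{-8\kappa}\}.$$

*If all $w_i=1$, the term $e^{-8\kappa}$ may be omitted.*

PROOF. For $p\le z\le p(1+\varepsilon)$ we have $\operatorname{Var}S_z\le4\kappa$ and $|ES_z-pW|\le1/4$. Therefore

$$P(|S_z-pW|\le5\sqrt\kappa)\ge3/4.\tag{4.12}$$

Let $h(y)$ be the point of $[pW-6\sqrt\kappa,\,pW+6\sqrt\kappa]$ nearest to $y$. By (4.12),

$$\frac d{dz}Eh(S_z)=\sum_iE\{h(S_z-w_i\zeta_i+w_i)-h(S_z-w_i\zeta_i)\}\in[3W/4,\,W].$$

Write $S=S_p$ and $S'=S_{p(1+\varepsilon)}$. Then $D=Eh(S')-Eh(S)$ satisfies $3\eta\kappa\varepsilon/4\le D\le1/4$. For every $\mu$, integration by parts gives

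$$|Eh(S'+\mu)-Eh(S)|\le12\sqrt\kappa\,\rho(S,S'+\mu).\tag{4.13}$$

In particular, $\rho(S,S')\ge\eta\varepsilon\sqrt\kappa/16$.

Both $S$ and $S'$ are nonnegative, with an atom at zero of mass at least $(1-2p)^N\ge e^{-8\kappa}$. Evaluating the distribution functions at $\min(0,\mu)$ shows that $\rho(S,S'+\mu)\ge e^{-8\kappa}$ for $\mu\ne0$. This proves the first assertion.

Now let all $w_i=1$. The difference $Eh(S'+\mu)-Eh(S)$ is at least $D$ if $\mu\ge0$. By (4.12) it is at most $D-3/4\le-D$ if $\mu\le-1$. So (4.13) gives the required bound for every integer $\mu$.

If $\mu$ is not an integer, (4.12) supplies an atom of $S$ of mass at least $3/(44\sqrt\kappa)$ at which $S'+\mu$ has no mass. Then $\rho(S,S'+\mu)\ge3/(88\sqrt\kappa)\ge\varepsilon\sqrt\kappa/4$. This suffices, because the hypotheses imply $\eta\le2$. ∎

*Proof of Theorem 4.2.* Consider the $N$ indices with $|X(i)-x|<b$. For these, put

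$$w_i=k((x-X(i))/b)/\sup k,\qquad W=\sum w_i,\qquad\|w\|^2=\sum w_i^2.$$

If $W=0$, both laws are degenerate and the loss is zero. Otherwise we may replace $B(i)$ by $w_i$, since a common change of scale preserves $\Delta$.

Choose $0<\theta<1/2$ so that $k$ is bounded away from zero on $\{|z|\le2\theta\}$, and put $\varepsilon=L(2c)^\alpha$. We may assume that $b\le\theta c$, that $\varepsilon\le1/2$, and that $a=0$ if $s=0$. In the other cases the assertion is trivial for $C$ large enough. Every design point that can be resampled lies within $2c$ of $x$.

*Step 1.* Condition on the design. Let $H^1$ be the law of

$$\sum w_i\{m(X(J_i))+Z_i^*+a\xi_i\},$$

where, given $(J,\xi)$, the $Z_i^*$ are independent with laws $G_{X(J_i)}$. Convolution with a common law cannot increase $\rho$. Lemmas 4.1 and 4.2 thus give $E\rho(H_n,H^1)\le CE\sqrt\lambda$.

Let $M$ be the number of design points within $\theta c$ of $x$. For our $N$ indices, $P_{ij}\le C/M$, so $\lambda\le CN/M$. Given $M$, the count $N$ is binomial with success probability at most $C(b/c)^d$. By Jensen's inequality,

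$$E\rho(H_n,H^1)\le C(b/c)^{d/2}.$$

*Step 2.* Let $H^2$ be the law of $\sum w_iZ_i^*$ given the design. If $s=0$, then $\Delta(H^1,H^2)=0$. Suppose $s>0$. By D.2 and D.3, two independent variables with law $G_{X(J_i)}$ differ by at least $s$ with probability at least $1/(eL)$. Apply (4.1) at length $s$, and cover an interval of length $r$ by intervals of length $s$. Given $(J,\xi)$, this yields

$$Q\Big(\sum w_iZ_i^*;r\Big)\le C(1+r/s)/\|w\|.\tag{4.14}$$

The sum $\sum w_i\{m(X(J_i))+a\xi_i\}$ has standard deviation at most $(\varepsilon s+a)\|w\|$. Subtract its mean and use (4.3) conditionally on $(J,\xi)$. We obtain

$$\Delta(H^1,H^2)\le C\{\min(1,\|w\|^{-1})+\varepsilon+a/s\}.$$

Unconditionally, $\|w\|^2$ is a sum of $n$ independent variables in $[0,1]$, with mean at least $nb^d/C$. Chebyshev's inequality gives $E\min(1,\|w\|^{-1})\le C(nb^d)^{-1/2}$.

*Step 3.* We have $H^2=[\overline G_i]$ with $\overline G_i=\sum_jP_{ij}G_{X(j)}$, while $F_n$ is a translate of $[G_{X(i)}]$. All these component laws lie between $e^{-\varepsilon}G_x$ and $e^\varepsilon G_x$. Given the set of indices in the window, the weights are i.i.d. For the box kernel they equal one.

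For any other kernel, some partial derivative of $k$ is nonzero throughout a small ball. By D.1, the law of $w_i$ therefore dominates a nonzero absolutely continuous measure $\nu$ on $[0,1]$ that does not depend on $b$. The ratio
$$\int(1-\cos wz)\,d\nu(w)\Big/\min(z^2,1)$$
is continuous and positive for $z\ne0$. It has a positive limit at zero and, by the Riemann–Lebesgue lemma, at infinity. Thus (4.8) holds with a constant $\eta$.

Two applications of Lemma 4.3, with $G=G_x$, now give $E\Delta(H^2,F_n)\le C\omega(c)$. Adding the three steps completes the proof. ∎

*Proof of Theorem 4.1.* Write $q=q(b)$. Under B.1, for small $b$, we have $2b\le c\le1/2$ and $\omega(c)\le q$. The upper bound follows from Theorem 4.2 and B.2.

For the lower bound, let $\gamma>0$ be a small constant, and put

$$\varepsilon=\gamma c^\alpha,\qquad\kappa=\begin{cases}\gamma c^{-\alpha}&\text{for the box kernel},\\ \gamma\log(1/b)&\text{otherwise},\end{cases}\qquad p=\frac\kappa{EN}.$$

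In both cases $\kappa\varepsilon^2=\gamma^3q^2$. By B.2, $p\le C\kappa q^2$. The product $\kappa q^2$ equals $\gamma$ for the box kernel, and otherwise tends to zero with $b$. Taking first $\gamma$ and then $b_0$ small, we obtain $\kappa\ge1$, $p\le1/4$ and $\kappa\varepsilon\le1/8$. For kernels other than the box we also obtain $e^{-8\kappa}=b^{8\gamma}\ge q$.

Consider two models with binary responses, $m=0$ and $s=0$. In the first, the success probability is $p$. In the second it is

$$p\{1+\varepsilon\psi(u)\},\qquad\psi(u)=\min\{1,(2-2|u-x|/c)_+\}.$$

In the second model, $\log(dG_u/dG_x)$ vanishes for $|u-x|\le c/2$. Elsewhere its modulus is at most $\varepsilon\le(c/2)^\alpha$. So both models belong to $\mathcal P$.

Let $P_0,P_1$ be the two laws of the sample. The Kullback–Leibler divergence of $P_1$ from $P_0$ is at most

$$2np\varepsilon^2P(|X-x|<c)\le C\kappa\varepsilon^2(c/b)^d=C\gamma^3.$$

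For small $\gamma$, their total variation distance is therefore at most $1/2$.

Choose a constant $\eta>0$ with $EW\ge2\eta EN$. Since $EN\ge q^{-2}/C$, Chebyshev's inequality shows that the design event
$$A=\{N\le2EN,\ W\ge\eta EN\}$$
has probability at least $3/4$ for small $b$. On $A$, Lemma 4.4 applies to the two targets $F_n^0,F_n^1$ and gives $\Delta(F_n^0,F_n^1)\ge q/C$.

We finish by Le Cam's two-point argument (e.g., Tsybakov (2009), Chapter 2). For any $\widetilde H$, the triangle inequality gives

$$E_0\Delta(\widetilde H,F_n^0)+E_1\Delta(\widetilde H,F_n^1)\ge\frac qC\int_A\min(dP_0,dP_1)\ge\frac q{4C}.\qquad∎$$

*Remark.* The lower bound persists if the noise is required to have a smooth density. Add independent normal noise of very small variance to both models. This preserves D.2 and D.3 and does not increase the divergence. It also preserves the order of the separation, since $\Delta$ is lower semicontinuous under weak convergence.

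### 4.3 *Confidence intervals*

Symmetry of the noise supplies the center that $\Delta$ leaves undetermined. Fix $0<\beta<1$. Let $t_-$ and $t_+$ be the $\beta/2$ and $1-\beta/2$ quantiles of $H_n$.

**COROLLARY 4.1.** *Assume* D.1 *and* K.1. *Let $a=0$, $c\to0$, $b/c\to0$, $nb^d\to\infty$ and $nb^{d+2\alpha}\to0$. Let $\mathcal P_0$ consist of the models in $\mathcal P$ for which every $G_u$ is symmetric about zero. Then*

$$\liminf_{n\to\infty}\ \inf_{\mathcal P_0}P\{|m_n(x)-m(x)|\le(t_+-t_-)/2\}\ge1-\beta.$$

PROOF. The event $W=0$ has probability tending to zero and may be ignored. Given the design, $S=\sum B(i)Z(i)$ is symmetric, where $Z(i)=Y(i)-m(X(i))$. Fix $0<\delta<(1-\beta)/2$, and let $z$ be the smallest conditional $(1-\beta/2-\delta)$-quantile of $S$. Then $P(|S|\le z)\ge1-\beta-2\delta$.

If $\Delta(H_n,F_n)<\delta$, symmetry gives $t_+-\mu\ge z$ and $\mu-t_-\ge z$ for some $\mu$. Hence $(t_+-t_-)/2\ge z$. By Theorem 4.2, this happens with probability tending to one, uniformly over $\mathcal P_0$.

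It remains to account for $m_n(x)-m(x)-S$, which is determined by the design and is at most $Lsb^\alpha$ in modulus. If $s=0$, it vanishes. Otherwise the argument for (4.14) shows that it changes the conditional probability of $[-z,z]$ by at most $C(1+Nb^\alpha)/\|w\|$. This bound depends only on the design, and it is

$$O_p\big((nb^d)^{-1/2}+(nb^{d+2\alpha})^{1/2}\big)=o_p(1).$$

Now let $\delta\to0$. ∎

## References

Arak, T. V. and Zaitsev, A. Yu. (1988). Uniform limit theorems for sums of independent random variables, *Proc. Steklov Inst. Math.*, **174**.

Arcones, M. A. and Giné, E. (1989). The bootstrap of the mean with arbitrary bootstrap sample size, *Ann. Inst. H. Poincaré Probab. Statist.*, **25**, 457–481.

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case, *Ann. Statist.*, **15**, 724–731.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses, *Statist. Sinica*, **7**, 1–31.

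del Barrio, E., Janssen, A. and Pauly, M. (2013). The $m(n)$ out of $k(n)$ bootstrap for partial sums of St. Petersburg type games, *Electron. Commun. Probab.*, **18**, no. 91, 1–10.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables, *Z. Wahrsch. Verw. Gebiete*, **9**, 290–308.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities, *Ann. Probab.*, **20**, 1893–1901.

Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions, *Random Structures Algorithms*, **47**, 99–108.

Härdle, W. and Bowman, A. (1988). Bootstrapping in nonparametric regression: Local adaptive smoothing and confidence bands, *J. Amer. Statist. Assoc.*, **83**, 102–110.

Paparoditis, E. and Politis, D. N. (2000). The local bootstrap for kernel estimators under general dependence conditions, *Ann. Inst. Statist. Math.*, **52**, 139–159.

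Peres, Y. (2004). Noise stability of weighted majority, arXiv:math/0412377.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*, Clarendon Press, Oxford.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions, *Ann. Statist.*, **22**, 2031–2050.

Romano, J. P. and Shaikh, A. M. (2012). On the uniform asymptotic validity of subsampling and the bootstrap, *Ann. Statist.*, **40**, 2798–2822.

Rutherford, B. and Yakowitz, S. (1991). Error inference for nonparametric regression, *Ann. Inst. Statist. Math.*, **43**, 115–129.

Shi, S. G. (1991). Local bootstrap, *Ann. Inst. Statist. Math.*, **43**, 667–676.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

Zaitsev, A. Yu. (2023). Estimates of stability with respect to the number of summands for distributions of successive sums of independent identically distributed vectors, arXiv:2310.20283.
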